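# Near-Optimal Distributionally Robust Appointment Schedules for General No-show Supports That Allow Full Attendance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of worst-case expected waiting, idleness, and overtime cost for a fixed sequence of appointments with random no-shows and service durations. The operator has moment information on each appointment and a support for the attendance vector. The support is arbitrary and is accessed only through linear optimization. Durations have finite supports, or given means and ranges. We assume a common unit cost of idleness, and that some admissible distribution gives probability at least $\kappa>0$ to everybody showing up. Under these assumptions we compute a $(1+\varepsilon)$-optimal schedule in time $2^{\tilde O(1/(\varepsilon^2\kappa))}$ times a polynomial in the input size. For fixed $\varepsilon$ and $\kappa$, one polynomial-sized linear program suffices whenever the convex hull of the support has a compact description. Optimizing is easier than evaluating: for every constant factor there is a $\kappa>0$ at which approximating the cost of a given schedule within that factor is NP-hard. Without the attendance assumption, the optimal cost for $n$ appointments is NP-hard to approximate within $n^{1/2-\gamma}$ for every $\gamma>0$. In the oracle model, estimating it requires a number of calls exponential in $1/\kappa$.

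*Key words:* appointment scheduling; no-shows; distributionally robust optimization; approximation schemes; linear programming; computational complexity

## 1. Introduction

A clinic that books a sequence of appointments on one server has to choose the time between arrivals before it knows who will come and how long each service will take. Records usually describe individual appointments much better than they describe the dependence among them. Distributionally robust (DR) models respond by guarding against every joint distribution with the observed marginal moments.

Jiang et al. (2017) bring no-shows into this framework and let the operator exclude implausible attendance patterns through a support $D\subseteq\{0,1\}^n$. The choice matters: in their experiments it changes the optimal cost by up to a factor of two. Their method is to solve a separation problem that maximizes jointly over attendance patterns and partitions of the session into busy periods. They find its convex hull, and hence a compact linear program (LP), for two supports: the full cube and the set with no two adjacent no-shows. For other supports they solve a mixed-integer program in each iteration.

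This leaves open which no-show beliefs an operator can afford to use. Natural candidates include limits on no-shows in every sliding window, limits within patient groups scattered over the day, and several such limits at once. We show that exact separation cannot handle them efficiently unless P = NP. The cost of a given schedule is hard to approximate even when the belief only says that certain disjoint pairs of patients are not both absent.

Our main result is that a near-optimal schedule can be found nevertheless. We require a common idle cost, an oracle for linear optimization over $D$, and an admissible distribution under which everybody shows up with probability at least a constant $\kappa$. The support need have no relation to the order of the appointments. The reason is that the hard schedules can be avoided. In a suitably modified model, every optimal schedule is certified by scenarios with a bounded number of busy periods, regardless of $n$.

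### 1.1. Literature Review

Mak et al. (2015) solve DR appointment scheduling with marginal moments and no restriction on dependence. They use the interval structure of the dual extreme points, which goes back to Zangwill (1969). Chen et al. (2022) and Long et al. (2024) give general tractability results for marginal information and for supermodular recourse. Covariance information is studied by Kong et al. (2013) and Padmanabhan et al. (2021), independence by van Eekelen et al. (2025), and box uncertainty by Mittal et al. (2014).

The closest works are Jiang et al. (2017) and Jiang et al. (2019); the latter treats a bound on the total number of no-shows in a Wasserstein model. Their reformulations are exact, and their supports can be checked by carrying a small state along the sequence. We know of no earlier approximation scheme for supports without such a state.

Several ingredients of our proofs are classical. Charging linearly for the part of a duration above a threshold is due to Meilijson and Nádas (1979). Our rearrangement step is a partial version of the comonotone rearrangement for supermodular functions (Tchen 1980). Our rounding is in the spirit of entropy bounds for monotone functions (Birman and Solomjak 1967). Approximate separation in the ellipsoid method follows Karmarkar and Karp (1982). The oracle lower bound hides points as in Brieden et al. (2001).

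### 1.2. Contributions of the Paper

1. Under the three requirements above, we give an approximation scheme whose running time is a fixed polynomial times a function of $\varepsilon$ and $\kappa$ (Theorem 1). Waiting costs, overtime cost, durations, and the time limit may have any magnitudes.
2. Under the same requirements, we turn any compact description of $\mathrm{conv}(D)$ into an LP for a $(1+\varepsilon)$-optimal schedule, of polynomial size for fixed $\varepsilon$ and $\kappa$ (Theorem 2). The convex hull of the separation problem is never needed.
3. We delimit these results (Theorems 3 and 4). Unless P = NP, a scheme for estimating the optimal cost cannot be fully polynomial, and it cannot dispense with the attendance assumption or the common idle cost. For fixed $\varepsilon$, the dependence on $\kappa$ is optimal in the oracle model up to a logarithm in the exponent.

### 1.3. Structure of the Paper

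Section 2 states the model. Section 3 develops the approximation scheme, Section 4 the LP, and Section 5 the lower bounds. Section 6 concludes. The longer proofs are in the e-companion (EC).

*Notation:* $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. The operations $\wedge$, $\vee$, $(\cdot)^+$ and all vector inequalities are componentwise. The all-ones vector is $\mathbf 1$. Approximating a value $V$ within a factor $\varrho$ means computing $z$ with $V\le z\le\varrho V$.

## 2. Formulation of DR Appointment Scheduling with a General Support

### 2.1. Waiting, Idleness, and Overtime

Appointment $i\in[n]$ has attendance indicator $q_i\in\{0,1\}$ and duration $s_i\ge0$, so it brings work $\xi_i=q_is_i$. A schedule is a vector of slot lengths in
$$X=\{x\ge0:\ \mathbf 1\cdot x=T\},\qquad T>0.$$
For $v\in\mathbb R^n$, define
$$w_1=0,\qquad w_{i+1}=(w_i+v_i)^+,\qquad u_i=(-w_i-v_i)^+ .$$
When $v=\xi-x$, the quantity $w_i$ is the waiting time of appointment $i$, $w_{n+1}$ is the overtime, and $u_i$ is the idle time in slot $i$. Unrolling the recursion gives
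$$w_{j+1}=\max_{1\le k\le j+1}\ \sum_{i=k}^{j}v_i. \tag{1}$$

For $i<n$, let $b_i\ge0$ be the unit waiting cost of appointment $i+1$. Let $b_n\ge0$ be the unit overtime cost, and let $c\ge0$ be the unit idle cost, common to all slots. The total cost is $Q(\xi-x)$, where
$$Q(v)=\sum_{i=1}^n b_iw_{i+1}+c\sum_{i=1}^n u_i .$$
As in the main model of Jiang et al. (2017), waiting is charged whether or not the appointee comes.

Put $\Omega_i=\sum_{j\ge i}b_j$, which is nonincreasing in $i$. We call a set $Z\subseteq[n]$ a *pattern* and think of it as the set of slots that end with no backlog. Let $e_Z(i)=\min\{j\in Z:j\ge i\}$ and
$$y_i(Z)=\begin{cases}\Omega_i-\Omega_{e_Z(i)}-c&\text{if }e_Z(i)\text{ exists},\\ \Omega_i&\text{otherwise.}\end{cases}$$
Thus $-c\le y_i(Z)\le\Omega_i$. These vectors are the dual extreme points used by Mak et al. (2015) and Jiang et al. (2017). The next lemma collects standard facts.

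**Lemma 1.** *The function $Q$ is supermodular, and $Q(v)=\max_Z y(Z)\cdot v$. If $Z\subseteq\{i:u_i>0\}$, then*
$$Q(v)-y(Z)\cdot v=\sum_i\,(y_i(Z)+c)\,u_i. \tag{2}$$

### 2.2. Support and Ambiguity Set

Each $s_i$ lies in a listed finite set $S_i$, and $S=\prod_iS_i$. Information on appointment $i$ is given by a vector-valued function $\phi_i$ on $\{0,1\}\times S_i$ and a vector $\mu_i$. The no-show belief is a nonempty set $D\subseteq\{0,1\}^n$, held with confidence $1-\alpha$ for some $\alpha\in[0,1]$, in the manner of Wiesemann et al. (2014). The ambiguity set is
$$\mathcal F=\big\{\mathbb P\text{ on }\{0,1\}^n\times S:\ \ \mathbb P(q\notin D)\le\alpha,\ \ \mathbb E_{\mathbb P}\,\phi_i(q_i,s_i)\le\mu_i\ \ \forall i\big\}.$$
All data are rational and encoded in binary. The problem is
$$V^*=\min_{x\in X}V(x),\qquad V(x)=\max_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}\,Q(\xi-x). \tag{3}$$

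This covers known marginals and any marginal moments on finite supports. For a common idle cost, it also contains the expectation model of Jiang et al. (2017), where $\alpha=0$, the means of $q_i$ and $s_i$ are given, and $s_i\in[s_i^{\rm L},s_i^{\rm U}]$. Indeed, the cost is convex in $s$. Rounding each duration randomly to the endpoints, with the same conditional mean, therefore cannot lower the expected cost, and we may take $S_i=\{s_i^{\rm L},s_i^{\rm U}\}$.

**Assumption 1.** An oracle returns a maximizer over $D$ of any rational linear function.

**Assumption 2.** We are given a rational $\kappa>0$ such that some $\mathbb P_0\in\mathcal F$ has $\mathbb P_0(q=\mathbf 1)\ge\kappa$.

### 2.3. Determining the Parameter $\kappa$

Assumption 2 does not say that full attendance is likely under the true distribution. It says that the available information does not rule this out.

**Observation 1.** *Let $\nu$ be the vector of show probabilities of some marginal laws that satisfy the moment constraints. Assumption 2 holds in each of the following cases.*

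*(i) $\mathbf 1\in D$ and $\mathbf 1-\nu\in(1-\kappa)\,\mathrm{conv}(\mathbf 1-D)$.*

*(ii) $\nu\in\mathrm{conv}(D)$ and $\kappa=\alpha\min_i\nu_i>0$.*

*Proof.* In case (i), $\nu$ is the mean of a law on $D$ with mass at least $\kappa$ at $\mathbf 1$. In case (ii), use a law on $D$ with mean $\nu$ with probability $1-\alpha$. Otherwise let $q_i=1$ exactly when $U\le\nu_i$, for one uniform variable $U$ on $[0,1]$. In both cases, draw each $s_i$ from its conditional law given $q_i$. $\square$

For example, suppose at most $k$ of any $K$ consecutive appointees are absent, where $1\le k\le K$. The constraint matrix is totally unimodular, so Assumption 1 holds. A common no-show probability $f<k/K$ gives $\kappa=1-fK/k$. For $k=1$ and $K=2$, the rates $0.2$ and $0.4$ tested by Jiang et al. (2017) give $\kappa=0.6$ and $\kappa=0.2$. By (ii), every belief that is consistent with the show probabilities and held with 90% confidence has $\kappa\ge0.1\min_i\nu_i$.

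## 3. Cutting-Plane Approach with Approximate Separation

Fix a rational $\varepsilon\in(0,1]$ and set
$$\zeta=\frac{\varepsilon}{10},\qquad \eta=\zeta^2\kappa,\qquad r=3+2\left\lceil\log_{1+\eta}(2\eta^{-4})\right\rceil=O\!\Big(\frac1{\varepsilon^2\kappa}\log\frac2{\varepsilon\kappa}\Big).$$

### 3.1. A Capped Reformulation

We give the operator a second decision, a vector of caps $\delta\ge0$. The overrun of slot $i$ enters the queue only up to $\delta_i$. Anything beyond the cap is charged as if it delayed all later appointments. The caps themselves carry a small price. Define
$$Q^{\rm cap}(x,\delta,\xi)=Q\big((\xi-x)\wedge\delta\big)+\Omega\cdot(\xi-x-\delta)^+,\qquad \bar Q=Q^{\rm cap}+3\eta\,\Omega\cdot\delta .$$
Since $(\xi-x)\wedge\delta=\xi-x-(\xi-x-\delta)^+$, Lemma 1 gives $\bar Q=\max_ZL_Z$, where
$$L_Z(x,\delta,\xi)=y(Z)\cdot(\xi-x)+\big(\Omega-y(Z)\big)\cdot(\xi-x-\delta)^++3\eta\,\Omega\cdot\delta. \tag{4}$$
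Because $y(Z)\le\Omega$, this shows that $\bar Q$ is jointly convex in $(x,\delta)$ and that $Q^{\rm cap}\ge Q(\xi-x)\ge0$. Moreover, $\bar Q$ is supermodular in $\xi$. It is a separable function plus $Q$ composed with nondecreasing maps of the individual coordinates.

Let
$$\bar V=\min_{x\in X,\ \delta\ge0}\ \max_{\mathbb P\in\mathcal F}\ \mathbb E_{\mathbb P}\,\bar Q(x,\delta,\xi).$$
For a particular schedule, the capped model can greatly overestimate the cost. Two lemmas show that it is accurate after optimization.

For $m\in(0,1)$, call a distribution *$m$-layered* if its work vector has the law of $\xi(U)$, where $U$ is uniform on $[0,1]$ and $\xi(\cdot)$ is a step function with two properties: it is nonincreasing on $[0,m]$, and $\xi(\tau)\le\xi(m)$ for all $\tau>m$.

**Lemma 2.** *If $\mathbb P\in\mathcal F$ and $\mathbb P(q=\mathbf 1)\ge m$, then some $m$-layered $\mathbb P'\in\mathcal F$ satisfies $\mathbb E_{\mathbb P'}f(\xi)\ge\mathbb E_{\mathbb P}f(\xi)$ for every supermodular $f$.*

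**Lemma 3.** *Fix an $m$-layered distribution, a number $\lambda\ge-c$, and a vector $x'\ge0$. There are $x,\delta\ge0$ such that*
$$\mathbb E\,Q^{\rm cap}(x,\delta,\xi)+\lambda\,\mathbf 1\cdot x\ \le\ \mathbb E\,Q(\xi-x')+\lambda\,\mathbf 1\cdot x'
\quad\text{and}\quad m\,\Omega\cdot\delta\le\mathbb E\,Q^{\rm cap}(x,\delta,\xi).$$

**Proposition 1.** *Under Assumption 2, $\ V^*\le\bar V\le\dfrac{1+3\zeta}{1-\zeta}\,V^*$.*

### 3.2. The Master Problem and Its Optimal Solutions

Let $D^0=D$ and $D^1=\{0,1\}^n$. For a family $\mathcal Z$ of patterns containing $\emptyset$, define $\mathrm{LP}(\mathcal Z)$ as
$$\min\quad \sum_i\mu_i\cdot\rho_i+\theta+\alpha\omega \tag{5a}$$
subject to
$$\theta+e\,\omega\ \ge\ 3\eta\,\Omega\cdot\delta+\sum_i\Big[y_i(Z)(q_is_i-x_i)+(\Omega_i-y_i(Z))\,q_i\,o_{i,s_i}-\rho_i\cdot\phi_i(q_i,s_i)\Big] \tag{5b}$$
for all $Z\in\mathcal Z$, $e\in\{0,1\}$, $q\in D^e$, $s\in S$, and
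$$o_{i,\sigma}\ge\sigma-x_i-\delta_i\quad(i\in[n],\ \sigma\in S_i),\qquad x\in X,\qquad \delta,o,\rho,\omega\ge0. \tag{5c}$$

The variables $\rho_i$, $\omega$, and $\theta$ are dual to the moment, confidence, and normalization constraints of $\mathcal F$. The variables $o$ linearize the positive parts in (4). By LP duality, the optimal value is
$$\min_{x\in X,\,\delta\ge0}\ \max_{\mathbb P\in\mathcal F}\ \mathbb E_{\mathbb P}\max_{Z\in\mathcal Z}L_Z .$$
It is finite because $L_\emptyset\ge-\Omega_1T$. It is at most $\bar V$, with equality when $\mathcal Z$ contains all patterns.

For $h\in[n]$, call $(x,\delta)$ *$h$-localized* if
$$x_j=0\ \text{ for all }j>h,\qquad \delta_i=0\ \text{ whenever }\ 3\eta(\Omega_i-\Omega_h)>\Omega_h+c. \tag{6}$$

**Lemma 4.** *Every optimal solution of $\mathrm{LP}(\mathcal Z)$ is $h$-localized for some $h$.*

In a localized solution, the capped queue is empty early in the session and never idles late in the session. The stretch in between can be described with few patterns.

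**Proposition 2.** *Let $(x,\delta)\ge0$ be $h$-localized. In time $2^{O(r)}$ times a polynomial, one can construct a family $\mathcal Z(\delta,h)$ of at most $n2^r$ patterns, each a union of at most $r$ intervals, such that*
$$\max_{Z\in\mathcal Z(\delta,h)}L_Z(x,\delta,\xi)\ \ge\ (1-\eta)\,Q(\xi-x)\qquad\text{for every }\xi\ge0 .$$

The inequality holds scenario by scenario, so it does not involve $D$. Together with weak duality, it yields a certificate. If an $h$-localized point satisfies (5c), satisfies (5b) for all $Z\in\mathcal Z(\delta,h)$, and has objective value at most $z$, then
$$V(x)\le\frac{z}{1-\eta}. \tag{7}$$

### 3.3. The Approximation Scheme

**Algorithm 1** (approximate separation for given $h$ and $z$).

1. Check (5c), (6), and that the objective (5a) is at most $z$. Return a violated constraint if there is one.
2. Construct $\mathcal Z(\delta,h)$.
3. For each $Z$ in this family, maximize the $i$th summand of (5b) over $s_i\in S_i$, separately for $q_i=0$ and $q_i=1$. The right side of (5b) becomes an affine function of $q$.
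4. Maximize this function over $D^0$ with one oracle call, and over $D^1$ directly. Return a violated constraint (5b) if there is one.
5. If no violation has been found, accept the point.

**Theorem 1.** *Consider problem (3), with its common idle cost, under Assumptions 1 and 2. A deterministic algorithm computes a schedule $x\in X$ and a number $\hat V$ with*
$$V^*\le V(x)\le\hat V\le(1+\varepsilon)V^* .$$
*Its running time, counting each oracle call as one step, is*
$$2^{O\left(\frac{1}{\varepsilon^2\kappa}\log\frac{2}{\varepsilon\kappa}\right)}$$
*times a polynomial in the input size whose degree does not depend on $\varepsilon$ or $\kappa$.*

The proofs for this section are in EC.1 and EC.2.

## 4. An LP Approximation for Supports with a Compact Convex Hull

Let $\mathcal Z_r$ be the family of all unions of at most $r$ intervals of $[n]$. It has $(n+1)^{O(r)}$ members and contains every family $\mathcal Z(\delta,h)$.

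**Theorem 2.** *Consider problem (3) under Assumption 2, and let $z$ be the optimal value of $\mathrm{LP}(\mathcal Z_r)$. Every optimal solution satisfies*
$$V(x)\le z/(1-\eta)\le(1+\varepsilon)V^*.$$
*If $\mathrm{conv}(D)$ is given as the projection of an explicit polyhedron, then $\mathrm{LP}(\mathcal Z_r)$ has an equivalent formulation of size $(n+1)^{O(r)}$ times a polynomial in the input size, including the description of that polyhedron.*

Theorem 2 applies, for instance, to integer limits on the number of no-shows in any collection of intervals of appointments. It also applies to such limits on the groups of two arbitrary partitions of the patients. Both systems are totally unimodular. Theorem 1 additionally covers no-show sets that are independent in a matroid, independent in two matroids, or matchings in a graph.

## 5. Complexity Results

A *pair support* has the form $D=\{q:q_i+q_j\ge1\text{ for all }\{i,j\}\in\mathcal M\}$, where $\mathcal M$ is a collection of disjoint pairs. It imposes on scattered pairs the same constraint that Jiang et al. (2017) impose on adjacent ones. Linear optimization over it is immediate.

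**Theorem 3.** *The following hold for pair supports, $\alpha=0$, deterministic durations, and given show probabilities.*

*(a) For every $\varrho>1$ there is a $\kappa>0$ such that approximating $V(x)$ for a given $x$ within $\varrho$ is NP-hard on instances satisfying Assumption 2 with this $\kappa$.*

*(b) Without Assumption 2, approximating $V^*$ within $n^{1/2-\gamma}$ is NP-hard for every $\gamma\in(0,1/2)$.*

*(c) For $\kappa=1/3$, no algorithm approximates $V^*$ within $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, unless P = NP.*

*(d) Suppose slots may have different idle costs $c_i\in\{0,1\}$, subject to the usual condition $c_{i+1}-c_i\le b_i$. Then approximating $V^*$ within $1.03$ is NP-hard for $\kappa=1/100$.*

The last bound needs no complexity assumption.

**Theorem 4.** *For arbitrarily small $\kappa$, there are instances with $n=O(1/\kappa)$ satisfying Assumptions 1 and 2 on which the following holds. Any randomized algorithm that accesses $D$ only through the oracle, and approximates $V^*$ within a factor of $2$ with probability at least $2/3$, makes $2^{\Omega(1/\kappa)}$ calls in the worst case.*

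Both theorems are proved in EC.3.

## 6. Conclusions

With a common idle cost, and with full attendance admissible at a constant probability, DR appointment scheduling has an efficient approximation scheme for every no-show support that permits linear optimization. This holds although the cost of an arbitrary schedule can be hard to approximate on the same class of instances.

Our bounds on $r$ are too large for direct use, and we report no experiments. It would be useful to learn how many busy periods are needed in practice. The results concern expected cost with waiting charged regardless of attendance. Conditional value-at-risk and attendance-dependent waiting costs are not covered.

## References

Alon N, Feige U, Wigderson A, Zuckerman D (1995) Derandomized graph products. *Computational Complexity* 5(1):60–75.

Birman MŠ, Solomjak MZ (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* 2(3):295–317.

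Brieden A, Gritzmann P, Kannan R, Klee V, Lovász L, Simonovits M (2001) Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48:63–105.

Chen L, Ma W, Natarajan K, Simchi-Levi D, Yan Z (2022) Distributionally robust linear and discrete optimization with marginals. *Operations Research* 70(3):1822–1834.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

Håstad J (2001) Some optimal inapproximability results. *Journal of the ACM* 48(4):798–859.

Jiang R, Ryu M, Xu G (2019) Data-driven distributionally robust appointment scheduling over Wasserstein balls. arXiv:1907.03219.

Jiang R, Shen S, Zhang Y (2017) Integer programming approaches for appointment scheduling with random no-shows and service durations. *Operations Research* 65(6):1638–1656.

Karmarkar N, Karp RM (1982) An efficient approximation scheme for the one-dimensional bin-packing problem. *Proc. 23rd FOCS*, 312–320.

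Kong Q, Lee CY, Teo CP, Zheng Z (2013) Scheduling arrivals to a stochastic service delivery system using copositive cones. *Operations Research* 61(3):711–726.

Long DZ, Qi J, Zhang A (2024) Supermodularity in two-stage distributionally robust optimization. *Management Science* 70(3):1394–1409.

Lovász L (1975) On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13(4):383–390.

Mak HY, Rong Y, Zhang J (2015) Appointment scheduling with limited distributional information. *Management Science* 61(2):316–334.

Meilijson I, Nádas A (1979) Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* 16(3):671–677.

Mittal S, Schulz AS, Stiller S (2014) Robust appointment scheduling. *Proc. APPROX/RANDOM*, 356–370.

Padmanabhan D, Natarajan K, Murthy K (2021) Exploiting partial correlations in distributionally robust optimization. *Mathematical Programming* 186:209–255.

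Tchen AH (1980) Inequalities for distributions with given marginals. *Annals of Probability* 8(4):814–827.

van Eekelen WJEC, den Hertog D, van Leeuwaarden JSH (2025) Distributionally robust appointment scheduling that can deal with independent service times. *Production and Operations Management* 34(6):1458–1476.

Wiesemann W, Kuhn D, Sim M (2014) Distributionally robust convex optimization. *Operations Research* 62(6):1358–1376.

Zangwill WI (1969) A backlogging model and a multi-echelon model of a dynamic economic lot size production system: A network approach. *Management Science* 15(9):506–527.

Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3:103–128.

---

# E-Companion: Proofs

## EC.1. Proofs for the Capped Reformulation

Since $v_i=w_{i+1}-w_i-u_i$, we have $\sum_iu_i=w_{n+1}-\mathbf 1\cdot v$. Hence
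$$W(v):=Q(v)+c\,\mathbf 1\cdot v=\sum_ib_iw_{i+1}+c\,w_{n+1}. \tag{EC.1}$$
For $a\in[n+1]$, let $v^{[a]}$ denote $v$ with its first $a-1$ entries replaced by zero.

**Lemma EC.1.** *Let $x,t\ge0$. For $i=n,n-1,\dots,a$ in turn, if $x_i>t_i$, lower $x_i$ to $t_i$. Add the excess to $x_{i-1}$ if $i>a$, and discard it if $i=a$. For every $\xi\le t$, this procedure increases no $w_j$ of the vector $(\xi-x)^{[a]}$.*

*Proof.* By (1), each $w_j$ is the largest of zero and certain sums over intervals in $\{a,\dots,n\}$. The step at $i$ increases only sums that start at $i$. After the step, their first term is $\xi_i-t_i\le0$. Each is therefore at most the possibly empty sum starting at $i+1$, which is unchanged. $\square$

### EC.1.1. Proof of Lemma 1

The positive part of a nondecreasing supermodular function is nondecreasing and supermodular. By induction, each $w_i$ has both properties as a function of $v$. Thus $Q$ is supermodular by (EC.1).

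Write $y=y(Z)$ and $y_{n+1}=0$. Substituting $v_i=w_{i+1}-w_i-u_i$ gives
$$Q(v)-y\cdot v=\sum_i(y_i+c)\,u_i+\sum_i(b_i+y_{i+1}-y_i)\,w_{i+1}.$$
All coefficients are nonnegative. Those in the first sum vanish for $i\in Z$, and those in the second vanish for $i\notin Z$. Since $u_i>0$ implies $w_{i+1}=0$, we obtain (2). The difference is zero for $Z=\{i:u_i>0\}$. $\square$

### EC.1.2. Proof of Lemma 2

Consider the distributions that have the same law of $q$ as $\mathbb P$, the same law of each pair $(q_i,s_i)$, and at least the same expectation for every supermodular function of $\xi$. They form a nonempty compact subset of $\mathcal F$. Let $\mathbb P'$ maximize over this set the potential
$$\mathbb E\big[(\mathbf 1\cdot\xi)^2+\mathbb I\{q=\mathbf 1\}\,\mathbf 1\cdot\xi\big].$$

Take atoms $(\mathbf 1,s')$ and $(q,s)$ of $\mathbb P'$, with work vectors $\xi'$ and $\xi$. On a small equal mass of both, exchange the durations at all indices $i$ with $\xi_i>\xi'_i$. Each such index has $q_i=1$, so the laws of $q$ and of the pairs are preserved. The new work vectors are $\xi\vee\xi'$, in the scenario with attendance $\mathbf 1$, and $\xi\wedge\xi'$. No supermodular expectation decreases.

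Neither term of the potential decreases. The first increases strictly if $\xi$ and $\xi'$ are incomparable. The second increases strictly if $q\ne\mathbf 1$ and $\xi\not\le\xi'$. By maximality, the work vectors of the full-attendance atoms form a chain, and each dominates the work vector of every atom with $q\neq\mathbf 1$. Lay out the full-attendance atoms on $[0,1]$ in decreasing order, followed by the others. The former have mass at least $m$, so $\mathbb P'$ is $m$-layered. $\square$

### EC.1.3. Proof of Lemma 3

Let $\Lambda=\lambda+c\ge0$ and $C_i=\Omega_i+c$. By (EC.1), the first assertion is equivalent to
$$\mathbb E\big[W((\xi-x)\wedge\delta)+C\cdot(\xi-x-\delta)^+\big]+\Lambda\,\mathbf 1\cdot x\ \le\ \mathbb E\,W(\xi-x')+\Lambda\,\mathbf 1\cdot x'. \tag{EC.2}$$
Let $a$ be the first index with $mC_a\le\Lambda$, or $a=n+1$ if there is none. Put $p_i=\Lambda/C_i$ for $i<a$ and $p_i=m$ for $i\ge a$. Then $0\le p_1\le\dots\le p_n\le m$.

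*Step 1: a lower bound on the right side.* For $\tau\le m$, the set $\{i:\tau\le p_i\}$ is a suffix of $[n]$. By (1), $W(v)\ge\sum_{i:\tau\le p_i}C_iv_i$. For $\tau>m$ we use $W(v)\ge W(v^{[a]})$, which also follows from (1). Apply these bounds to $v=\xi(\tau)-x'$ and integrate. The right side of (EC.2) is at least
$$\Psi(x')=\sum_iC_i\int_0^{p_i}\xi_i(\tau)\,d\tau+\sum_{i\ge a}(\Lambda-mC_i)\,x'_i+\int_m^1W\big((\xi(\tau)-x')^{[a]}\big)\,d\tau .$$
The variables $x_i'$ with $i<a$ have cancelled because $p_iC_i=\Lambda$.

*Step 2: construction.* Let $t=\xi(m)$. Obtain $x_a,\dots,x_n$ from $x'$ by the procedure of Lemma EC.1, and put $\delta_i=t_i-x_i\ge0$ for $i\ge a$. For $i<a$, put $x_i=\xi_i(p_i)$ and $\delta_i=0$.

The coefficients $\Lambda-mC_i$ are nonnegative and nondecreasing for $i\ge a$. The procedure only moves time to earlier slots or discards it, so it does not increase the second term of $\Psi$. It does not increase the third term either, because $\xi(\tau)\le t$ for $\tau>m$. Thus $\Psi(x)\le\Psi(x')$.

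*Step 3: evaluation of the left side.* For every $i$ we have $x_i+\delta_i=\xi_i(p_i)$. Since the distribution is layered,
$$\mathbb E(\xi_i-x_i-\delta_i)^+=\int_0^{p_i}\xi_i(\tau)\,d\tau-p_i(x_i+\delta_i).$$
Let $v=(\xi(\tau)-x)\wedge\delta$. Its first $a-1$ entries are nonpositive, so $v$ and $v^{[a]}$ have the same waiting times. For $\tau\le m$ we have $v^{[a]}=\delta$, and hence $W(v)=C\cdot\delta$. For $\tau>m$ we have $v^{[a]}=(\xi(\tau)-x)^{[a]}$. Adding these terms shows that the left side of (EC.2) equals $\Psi(x)$. This proves (EC.2).

Finally, for $\tau\le m$ the waiting and overtime part of $Q(v)$ equals $\Omega\cdot\delta$. All parts of $Q^{\rm cap}$ are nonnegative, so $\mathbb E\,Q^{\rm cap}\ge m\,\Omega\cdot\delta$. $\square$

### EC.1.4. Proof of Proposition 1

The first inequality follows from $\bar Q\ge Q(\xi-x)$.

The set $\mathcal F$ is compact and convex, and $\bar Q$ is convex in $(x,\delta)$. By the minimax theorem, some $\mathbb P\in\mathcal F$ satisfies $\bar V=\min_{x\in X,\delta\ge0}\mathbb E_{\mathbb P}\bar Q$. Apply Lemma 2 to $(1-\zeta)\mathbb P+\zeta\mathbb P_0$ with $m=\zeta\kappa$, obtaining $\mathbb P'$. Since $\bar Q$ is nonnegative and supermodular in $\xi$,
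$$(1-\zeta)\bar V\ \le\ \min_{x\in X,\,\delta\ge0}\mathbb E_{\mathbb P'}\bar Q\ =\ \min_{x,\delta\ge0}\big\{\mathbb E_{\mathbb P'}\bar Q+\lambda(\mathbf 1\cdot x-T)\big\}.$$
The equality holds for a suitable multiplier $\lambda$ by LP duality. As $x_1\to\infty$ with the other variables fixed, the last objective has eventual slope $c+\lambda$. Therefore $\lambda\ge-c$, and so $\lambda'=\lambda/(1+3\zeta)\ge-c$.

Let $x^*$ solve (3), and apply Lemma 3 to $\mathbb P'$, $\lambda'$, and $x^*$. Because $\eta=\zeta m$, the resulting $(x,\delta)$ satisfies $\mathbb E_{\mathbb P'}\bar Q\le(1+3\zeta)\mathbb E_{\mathbb P'}Q^{\rm cap}$. Consequently,
$$(1-\zeta)\bar V\le(1+3\zeta)\big[\mathbb E_{\mathbb P'}Q^{\rm cap}+\lambda'(\mathbf 1\cdot x-T)\big]\le(1+3\zeta)\,\mathbb E_{\mathbb P'}Q(\xi-x^*)\le(1+3\zeta)V^*.\qquad\square$$

## EC.2. Proofs for the Algorithm and the LP

### EC.2.1. Proof of Lemma 4

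Let $h$ be the last index with $x_h>0$. Suppose that $\delta_i>0$ and $3\eta(\Omega_i-\Omega_h)>\Omega_h+c$. For small $\tau>0$, increase $x_i$ and $\delta_h$ by $\tau$, and decrease $x_h$ and $\delta_i$ by $\tau$. Then $x+\delta$ is unchanged and (5c) still holds. The right side of every constraint (5b) changes by
$$\tau\big[y_h(Z)-y_i(Z)-3\eta(\Omega_i-\Omega_h)\big]\le\tau\big[\Omega_h+c-3\eta(\Omega_i-\Omega_h)\big]<0 .$$
Hence $\theta$ can be lowered, contradicting optimality. $\square$

### EC.2.2. Proof of Proposition 2

*Step 1: the cells.* The indices $i\le h$ with $\Omega_i\ge\eta c$ form a possibly empty prefix $[k]$. We partition it into intervals called cells. If $\Omega_i\delta_i=0$ for all $i\le k$, we use a single cell and call this the degenerate case.

Otherwise, let $a\le k$ be the first index with $\delta_a>0$. Then $\Omega_a>0$. By (6), $\Omega_h\le\Omega_k$, and $c\le\Omega_k/\eta$,
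$$\Omega_a\le\Omega_h+\frac{\Omega_h+c}{3\eta}\le\Big(1+\frac1{3\eta}+\frac1{3\eta^2}\Big)\Omega_k\le\frac{\Omega_k}{\eta^2}.$$
For $a-1\le j\le n$, define the positive nondecreasing sequence
$$G_j=\frac{\Omega\cdot\delta}{\Omega_a}+\sum_{i\le j}\delta_i .$$
Since $\sum_{i\le k}\delta_i\le\Omega\cdot\delta/\Omega_k$, we have $G_k\le(1+\eta^{-2})G_{a-1}$.

Make $[a-1]$ one cell, and partition $\{a,\dots,k\}$ from left to right. The cell starting at $j$ is the longest interval $\{j,\dots,j'\}$ with $j'\le k$ and
$$G_{j'}\le(1+\eta)G_{j-1},\qquad \Omega_j\le(1+\eta)\Omega_{j'}. \tag{EC.3}$$
If no interval qualifies, the cell is $\{j\}$.

The union $\{j,\dots,j''\}$ of two consecutive such cells violates (EC.3). It therefore has $(G_{j''}/G_{j-1})(\Omega_j/\Omega_{j''})>1+\eta$. The product of these quantities over disjoint pairs of cells is at most $(G_k/G_{a-1})(\Omega_a/\Omega_k)\le2\eta^{-4}$. Hence there are at most $r-1$ cells in all.

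Let $\mathcal Z(\delta,h)$ consist of $\emptyset$ and all sets $\{\ell\}\cup(A\cap[\ell])$, where $\ell\in[n]$ and $A$ is a union of cells. This family has the stated size and form.

*Step 2: removing cheap idle periods.* Fix $\xi\ge0$ and let $v=(\xi-x)\wedge\delta$. We will find $Z\in\mathcal Z(\delta,h)$ with
$$y(Z)\cdot v\ \ge\ (1-\eta)Q(v)-3\eta\,\Omega\cdot\delta. \tag{EC.4}$$
This suffices, because it gives
$$L_Z\ge(1-\eta)Q(v)+\Omega\cdot(\xi-x-\delta)^+\ge(1-\eta)Q^{\rm cap}\ge(1-\eta)Q(\xi-x).$$

Let $u$ be the idle times of $v$, and let $Z_0=\{i:u_i>0\}$. For $j>h$ we have $v_j\ge0$, so $Z_0\subseteq[h]$. If $Z_0$ is empty, then $Z=\emptyset$ works by (2). Otherwise let $\ell=\max Z_0$ and $Z_1=(Z_0\cap[k])\cup\{\ell\}$. Every $i\in Z_0\setminus Z_1$ has $y_i(Z_1)+c=\Omega_i-\Omega_\ell\le\eta c$. By (2),
$$y(Z_1)\cdot v\ge Q(v)-\eta c\sum_iu_i\ge(1-\eta)Q(v). \tag{EC.5}$$

*Step 3: rounding to cells.* Let $A$ be the union of the cells that meet $Z_1$, and let $Z=\{\ell\}\cup(A\cap[\ell])$. Then $Z\supseteq Z_1$, and both sets have maximum $\ell$. Thus $y(Z)\le y(Z_1)$. Since $v\le\delta$,
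$$\big(y(Z_1)-y(Z)\big)\cdot v\ \le\ \sum_{i\le\ell}\delta_i\big(\Omega_{e_Z(i)}-\Omega_{e_{Z_1}(i)}\big). \tag{EC.6}$$
Terms with $i>k$ vanish, because both indices equal $\ell$. Each term is at most $\Omega_i\delta_i$, so the sum vanishes in the degenerate case. In the other case only terms with $a\le i\le\min\{k,\ell\}$ remain, and they are of two kinds.

First, $e_Z(i)$ and $e_{Z_1}(i)$ may be equal or lie in the same cell. By (EC.3), the term is then at most $\eta\,\Omega_i\delta_i$. These terms total at most $\eta\,\Omega\cdot\delta$.

Otherwise, $e_Z(i)$ lies in a cell $J$ that meets $Z_1$ and ends before $e_{Z_1}(i)$. All elements of $J\cap Z_1$ are then smaller than $i$. Let $z$ be the largest of them, and let $z^+$ be its successor in $Z_1$. It follows that $i\in J$, that $|J|\ge2$, and that $e_{Z_1}(i)=z^+$. By (EC.3), the terms of this kind in $J$ total at most
$$\Big(\sum_{i\in J}\delta_i\Big)(\Omega_z-\Omega_{z^+})\ \le\ \eta\,G_z(\Omega_z-\Omega_{z^+})\ \le\ \eta\sum_{j=z}^{z^+-1}G_j(\Omega_j-\Omega_{j+1}).$$
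The ranges $\{z,\dots,z^+-1\}$ of different cells are disjoint. Moreover,
$$\sum_{j=a}^{n-1}G_j(\Omega_j-\Omega_{j+1})=\frac{\Omega\cdot\delta}{\Omega_a}(\Omega_a-\Omega_n)+\sum_i\delta_i(\Omega_i-\Omega_n)\le2\,\Omega\cdot\delta .$$
So (EC.6) is at most $3\eta\,\Omega\cdot\delta$. Together with (EC.5), this proves (EC.4). $\square$

### EC.2.3. Proof of Theorem 1

Let $\Pi_h(z)$ be the polyhedron defined by (5b) for all patterns, (5c), (6), and the requirement that (5a) be at most $z$. It has polynomially many variables, and each constraint has polynomial encoding length. Given a separation oracle for such a polyhedron, the ellipsoid method finds a point in it or certifies that it is empty in oracle-polynomial time (Grötschel et al. 1988, Theorem 6.4.1).

Run this method with Algorithm 1 as the oracle, and stop as soon as a point is accepted. Every constraint returned before then is valid for $\Pi_h(z)$ and violated by the query point. Every point of $\Pi_h(z)$ would be accepted. The run therefore either yields an accepted point or correctly certifies that $\Pi_h(z)$ is empty.

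Call $z$ *successful* if the run yields an accepted point for some $h\in[n]$. A successful $z$ gives a schedule satisfying (7). By Lemma 4 applied to the family of all patterns, every $z\ge\bar V$ is successful.

If $z=0$ is successful, we have a schedule of zero cost. Otherwise $\bar V>0$. As the optimal value of an LP of the above kind, $\bar V$ then lies in $[2^{-B},2^B]$ for a computable, polynomially bounded $B$. Bisect $[0,2^B]$, keeping an unsuccessful lower endpoint and a successful upper endpoint $z$, until they differ by at most $\zeta2^{-B}$. The lower endpoint is below $\bar V$, so $z\le(1+\zeta)\bar V$.

Return the schedule accepted at $z$, together with $\hat V=z/(1-\eta)$. By (7), Proposition 1, and $\eta\le\zeta\le1/10$,
$$V(x)\le\hat V\le\frac{(1+\zeta)(1+3\zeta)}{(1-\zeta)^2}V^*\le(1+10\zeta)V^*=(1+\varepsilon)V^* .$$
Algorithm 1 is called polynomially many times, and each call takes $2^{O(r)}$ times a polynomial. $\square$

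### EC.2.4. Proof of Theorem 2

An optimal solution is $h$-localized for some $h$ by Lemma 4. It satisfies (5b) for all $Z\in\mathcal Z(\delta,h)\subseteq\mathcal Z_r$, so (7) applies. Since $z\le\bar V$, the guarantee follows from Proposition 1 as in EC.2.3.

For each $Z$, introduce variables $g_{Zi0}$ and $g_{Zi1}$. Constrain them to be at least the $i$th summand of (5b) for every $s_i\in S_i$, with $q_i=0$ and $q_i=1$ respectively. The constraints (5b) for $Z$ become
$$\theta+e\,\omega\ \ge\ 3\eta\,\Omega\cdot\delta+\sum_ig_{Zi0}+\max_{q\in\mathrm{conv}(D^e)}\sum_i(g_{Zi1}-g_{Zi0})\,q_i,\qquad e\in\{0,1\}.$$
Replacing each maximum by its LP dual gives polynomially many variables and constraints per pattern. $\square$

## EC.3. Proofs of the Complexity Results

**Lemma EC.2.** *Suppose all durations equal $1$, $c=0$, and $T=n-1$. Then*
$$V^*=\max_{\mathbb P\in\mathcal F}\ \min_{i\in[n]}\ \mathbb E_{\mathbb P}Y_i,\qquad Y_i=\sum_{j\ge i}b_j\,q_iq_{i+1}\cdots q_j .$$

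*Proof.* Apply Lemma EC.1 with $a=1$ and $t=\mathbf 1$, and return any discarded time to slots shorter than $1$. This increases no waiting time, so we may assume $x\le\mathbf 1$. Then $d=\mathbf 1-x$ is a probability vector. We have $w_j+d_j\le\sum_{i\le j}d_i\le1$, so $w_{j+1}=q_j(w_j+d_j)$. The cost is therefore $\sum_id_iY_i$, and the minimax theorem finishes the proof. $\square$

### EC.3.1. Proof of Theorem 3

We use three published results.

- For every constant, there is a $\Delta$ such that approximating the independence number within that constant is NP-hard on graphs of maximum degree $\Delta$ (Alon et al. 1995).
- Approximating the chromatic number $\chi$ of an $N$-vertex graph within $N^{1-\gamma}$ is NP-hard for every $\gamma>0$ (Zuckerman 2007). The same follows for the fractional chromatic number $\chi_f$, because $\chi_f\le\chi\le(1+\ln N)\chi_f$ (Lovász 1975).
- Approximating the maximum cut within any factor below $17/16$ is NP-hard (Håstad 2001).

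Given a graph with vertex set $[N]$ and edge set $E$, form consecutive blocks $1,\dots,N$ of appointments. Block $k$ starts with one *edge appointment* for each edge at vertex $k$. The two appointments of an edge form a pair of the support. A block is *complete* if all its edge appointments show up. If no edge pair has both members present, the complete blocks form an independent set.

In parts (a)–(c), block $k$ ends with two *guards* $g_k,g_k'$, which also form a pair. In these parts all durations are $1$ and $c=0$. Note that if both members of a pair have show probability $(1+\beta)/2$, then both are present with probability exactly $\beta$.

**Part (a).** Let the maximum degree be $\Delta$ and the independence number be $\iota$. Put $\beta=1/(\Delta(\Delta+1))$, and give every appointment show probability $(1+\beta)/2$. Let $b_{g_k}=1$, and let all other $b_i$ be zero. Give the first appointment of each block a slot of length $0$, each $g_k'$ a slot of length $2$, and all others length $1$. Thus $T=n$.

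No delay passes from one block to the next. The cost is the number of complete blocks whose guard $g_k$ is present. It is at most $\iota$ plus the number of edge pairs with both members present. Since $\iota\ge N/(\Delta+1)$, we get $V(x)\le\iota+\beta|E|\le3\iota/2$.

Choose a vector $q^+$ with one member of each pair present, all $g_k$ present, and all blocks of a maximum independent set complete. Put mass $\beta$ on $\mathbf 1$, and mass $(1-\beta)/2$ on each of $q^+$ and $\mathbf 1-q^+$. This law belongs to $\mathcal F$. It gives $V(x)\ge\iota/2$ and verifies Assumption 2 with $\kappa=\beta$. Approximating $V(x)$ within $\varrho$ therefore approximates $\iota$ within $3\varrho$.

**Parts (b) and (c).** Add a disjoint triangle, so that $\chi_f\ge3$. Let $T=n-1$, $R=N^5$, and $\beta\in\{0,1/2\}$. Set $b_i=0$ at edge appointments, $b_{g_k}=1$, $b_{g_k'}=4$ for $k<N$, and $b_{g_N'}=R$. Define
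$$A_k=\Omega_{g_k'}=R+5(N-k),\qquad \beta_k=\beta R/A_k .$$
Then $\beta_1\le\dots\le\beta_N=\beta$ and $\beta-\beta_1\le5N/(2R)\le1/6$. Edge appointments have show probability $(1+\beta)/2$. The guards of block $k$ have show probability $(1+\beta_k)/2$. We claim that
$$0\ \le\ V^*-\Big(\beta R+\beta+\frac{1-\beta}{\chi_f}\Big)\ \le\ \frac2{N^2}. \tag{EC.7}$$

For the lower bound, let $U$ be uniform on $[0,1]$. Independently, draw an independent set $I$ that contains each vertex with probability exactly $1/\chi_f$. If $U\le\beta$, all edge appointments show up. Otherwise exactly one member of each edge pair does: the one whose vertex is in $I$ if there is one, and a uniformly random member if not. This gives the required probabilities.

Both guards of block $k$ show up if $U\le\beta_k$. Otherwise exactly one does, each with total probability $(1-\beta_k)/2$. We can arrange for $g_k$ to be present whenever $U\le\beta$ or $k\in I$, because
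$$\beta-\beta_k+(1-\beta)/\chi_f\le(1-\beta_k)/2 .$$

On the event $U\le\beta_k$, everybody from block $k$ onward is present. Hence every appointment $i\ne g_k'$ of block $k$ has
$$\mathbb E\,Y_i\ge\beta+(1-\beta)/\chi_f+\beta_kA_k .$$
Also, $\mathbb E\,Y_{g_k'}\ge\beta_kA_k+4(1-\beta_k)/2\ge\beta_kA_k+1$. Since $\beta_kA_k=\beta R$, Lemma EC.2 gives the lower bound. This law has $\mathbb P(q=\mathbf 1)=\beta_1$.

For the upper bound, let $\mathbb P$ attain the maximum in Lemma EC.2, and let $p_1=\mathbb P(q=\mathbf 1)$. Considering the first appointment,
$$\beta R\le V^*\le\mathbb E\,Y_1\le1+(A_1-R)\beta_1+Rp_1=1+\beta R-R(\beta_1-p_1).$$
So $p_1\ge\beta-3N/R$. The probability $p$ that some edge pair has both members present therefore satisfies
$$p\le p_1+|E|(\beta-p_1)\le\beta+2/N^2 .$$
By LP duality, some probability vector on the vertices gives weight at most $1/\chi_f$ to every independent set. Averaging with it, some block $k$ is complete with probability at most $p+(1-p)/\chi_f$. Its first appointment $i$ has $\mathbb E\,Y_i\le p+(1-p)/\chi_f+\beta_kA_k$. This proves (EC.7).

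For $\beta=0$, (EC.7) gives $1/\chi_f\le V^*\le2/\chi_f$. Since $n\le2N^2$, part (b) follows. For $\beta=1/2$, Assumption 2 holds with $\kappa=1/3$, and $V^*\le N^5$. An approximation within $1+N^{-7}$ would determine $1/\chi_f\ge1/N$ up to an additive $O(N^{-2})$. It would thus approximate $\chi_f$ within a factor of $2$ for large $N$. This proves (c).

**Part (d).** Remove isolated vertices. Let $d_k$ be the degree of vertex $k$, and let $M\ge|E|/2$ be the size of a maximum cut. Edge appointments have duration $1$, idle cost $1$, and show probability $(1+\beta)/2$, where $\beta=1/100$. Each block ends with a dummy appointment that always shows up and has zero duration and zero idle cost. The first appointment and the dummy of each block have unit waiting cost. All other waiting costs and the overtime cost are zero, and $T=2|E|$. The condition on the idle costs holds.

Let $F_k(q)$ be the work in block $k$. Give length $d_k/2$ to the last edge slot and to the dummy slot of block $k$, and length zero to its other slots. The cost is then
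$$\sum_k\big|F_k(q)-d_k/2\big|=\max_{\sigma\in\{\pm1\}^N}\sum_k\sigma_k\big(F_k(q)-d_k/2\big).$$
In the sum on the right, an edge with one member present contributes at most $1$ if $\sigma$ cuts it, and $0$ otherwise. An edge with both members present contributes at most $1$. Thus $V^*\le M+\beta|E|\le(1+2\beta)M$.

Conversely, let $\sigma$ be a maximum cut. Let $q^+$ have one member of each pair present, namely the one on the positive side for each cut edge. Let $q^-$ have the other members present. Put mass $\beta$ on $\mathbf 1$ and mass $(1-\beta)/2$ on each of $q^\pm$. This law verifies Assumption 2 with $\kappa=\beta$.

Consider any schedule, and let $T_k$ be the total length of the edge slots of block $k$. The difference $F_k-T_k$ equals the dummy's waiting time, minus the first appointment's waiting time, minus the idle time in those slots. So the block costs at least $|F_k-T_k|$. Since $F_k(q^-)=d_k-F_k(q^+)$, the expected cost is at least
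$$(1-\beta)\sum_k\big|F_k(q^+)-d_k/2\big|\ \ge\ (1-\beta)M .$$
Finally, $1.03\cdot1.02/0.99<17/16$, which proves (d). $\square$

### EC.3.2. Proof of Theorem 4

Let $N$ be a multiple of $4$ and $\kappa=1/(32N)$. Use $N$ consecutive blocks of three appointments $(f_k,g_k,g_k')$, with $b$-values $(0,1,1)$. All durations are $1$, and all show probabilities are $(1+\kappa)/2$. Let $c=\alpha=0$ and $T=n-1$.

Let $D_*$ consist of $\mathbf 1$ and all vectors $q$ such that $q_{g_k}+q_{g_k'}=1$ for every $k$, and $q_{f_k}=q_{g_k}$ for at most $N/4$ values of $k$. For $\sigma\in\{\pm1\}^N$, define $q^\sigma$ by
$$q^\sigma_{f_k}=q^\sigma_{g_k}=1-q^\sigma_{g_k'}=(1+\sigma_k)/2,$$
and let $D_\sigma=D_*\cup\{q^\sigma,q^{-\sigma}\}$.

For each of these supports, every admissible law has $\mathbb P(q=\mathbf 1)=\kappa$. Given $q\ne\mathbf 1$, all show probabilities are $1/2$. An admissible law is obtained by mixing $\mathbf 1$ with two complementary vectors in which $q_{f_k}\ne q_{g_k}$ for every $k$.

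*The two optimal values.* Under $D_*$, given $q\ne\mathbf 1$, the events $q_{f_k}=q_{g_k}=1$ and $q_{f_k}=q_{g_k}=0$ are equally likely. For some $k$, the first therefore has conditional probability at most $1/8$. For this $k$,
$$\mathbb E\,Y_{f_k}\le2N\kappa+1/8=3/16 ,$$
so $V^*\le3/16$ by Lemma EC.2. Under $D_\sigma$, mixing $\mathbf 1$, $q^\sigma$, and $q^{-\sigma}$ gives $\mathbb E\,Y_i\ge1/2$ for all $i$, so $V^*\ge1/2$. An approximation within a factor of $2$ distinguishes the two cases.

*One oracle call.* Let the oracle for $D_\sigma$ answer as the oracle for $D_*$ does, unless $q^\sigma$ or $q^{-\sigma}$ is strictly better. Fix a query and choose $\sigma$ uniformly. On the points other than $\mathbf 1$, the queried function equals, up to a common constant,
$$\sum_k\big[a_k(2q_{f_k}-1)+a_k'(2q_{g_k}-1)\big].$$
Put $d_k=a_k+a_k'$. Let $K$ index the $N/4$ largest values of $|d_k|$, and let $\tau=\min_{k\in K}|d_k|$. Some point of $D_*$ attains at least $\sum_{k\in K}|d_k|$, because each block outside $K$ can contribute $|a_k-a_k'|\ge0$. The point $q^\sigma$ attains $\sum_k\sigma_kd_k$. It is strictly better only if $\tau>0$ and
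$$\sum_{k\notin K}\sigma_kd_k>2\tau\,\big|\{k\in K:\sigma_kd_k<0\}\big| .$$
By Hoeffding's inequality, the count on the right is at most $N/16$ with probability at most $e^{-N/32}$. The sum on the left exceeds $\tau N/8$ with probability at most $e^{-N/128}$. Including $q^{-\sigma}$, the two oracles differ on the query with probability at most $4e^{-N/128}$.

*Many calls.* Fix the algorithm's random bits, and apply a union bound to its first $t$ queries when it is run on $D_*$. The runs on $D_*$ and $D_\sigma$ differ within $t$ calls with probability at most $4te^{-N/128}$. To succeed with probability $2/3$ in both cases using at most $t$ calls, this quantity must be at least $1/3$. Hence $t\ge e^{N/128}/12=2^{\Omega(1/\kappa)}$. $\square$
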